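# All-elements predictive safety filters for piecewise affine systems are coNP-hard in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The all-elements predictive safety filter (PSF) of He et al. protects a continuous piecewise affine system by imposing a barrier inequality for every element of the Clarke sensitivity of the backup flow. If the predicted trajectory runs along region boundaries during $M\ge1$ periods, each involving at most $\beta$ regions, the implementation lists up to $\beta^M$ sensitivity matrices. We determine how far this number can be reduced. When first-order perturbations keep their mode within each period, $\beta M$ matrices suffice in state dimension at most three. In dimension four, for every even $\beta$, we construct a system in which none of the $\beta^M$ constraints can be dropped. We then prove that deciding whether the PSF accepts an input is coNP-hard for systems with four states, one input, rational data, Lipschitz constant one, and a polynomially long horizon. Unless P = NP, the same systems rule out polynomial-time evaluation of any continuous filter that keeps the predictive safe set invariant and accepts safe references. Our examples meet the hypotheses of the feasibility theorem of He et al. We do not impose their additional invertibility assumption.

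## I. Introduction

### A. Background

A predictive control barrier function (CBF) certifies a state by simulating a backup controller over a finite horizon [2], [3]. The associated predictive safety filter (PSF) constrains the input through the sensitivity of the backup flow to its initial state. For smooth dynamics, this sensitivity is a single matrix.

He, Alan, Shi, van den Boom, and De Schutter [1] extended the method to continuous piecewise affine (PWA) systems, whose flows need not be differentiable. Their *all-elements PSF* uses every matrix in the Clarke sensitivity. To implement it, they branch over the adjacent modes whenever the prediction runs along a region boundary. This gives up to $\beta^M$ matrices for $M$ such periods with at most $\beta$ modes each [1, Sec. V].

This count is only an upper bound. A plant with a few states and one or two inputs might need very few of these constraints. It might also admit a formulation that avoids listing them. This paper examines both possibilities.

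### B. Contributions

1. We identify branches that can be discarded while retaining the barrier inequalities, provided that first-order perturbations keep their mode within each period. In dimension at most three, at most $\max\{1,\beta M\}$ branches remain (Proposition 1 and Theorem 1).

2. For every even $\beta$ and every $M\ge 1$, we give a system with four states and two inputs in which all $\beta^M$ constraints are needed. Removing any one of them admits an input that immediately leaves the safe set (Theorem 2).

3. With four states, one input, and a polynomially long horizon, we show that it is NP-hard to distinguish two situations. In the first, the reference controller is safe and the PSF accepts it at the current state. In the second, every continuous controller that keeps the safe set invariant must apply exactly the backup input there (Theorem 3). This limits the PSF, its explicit approximation, mixed-integer reformulations, and other continuous filters (Corollary 1).

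### C. Related work

**Sensitivities of non-smooth flows.** Directional derivatives of such flows are studied in [4], [5]. Our visible branches are the analogue for flows of the conically active pieces in [6]. Proposition 1 adapts these ideas to the PSF, and one of its inclusions corresponds to an inclusion in [1, Proposition 2].

**Counting linear pieces.** Compositions of folding maps have exponentially many pieces [7], and weighted sums of iterated tent maps give convex functions with that many pieces [8]. Flows are invertible and cannot fold. We therefore use invertible planar maps of Lozi type [9] and accumulate the weighted sum in the arrival time.

**Computational hardness.** Stationarity tests for PWA functions are hard [10], [11], and so is verifying control invariance of a polytope [12]. In these results the dimension is not a fixed constant. The closest fixed-dimension result known to us is that bounded-time reachability is NP-hard for planar discrete-time PWA maps, which need not be invertible [13]. Here the dynamics are a Lipschitz flow, and the question concerns one input at one state. Our reduction borrows Bennett's method of computing and then uncomputing [14]. It also uses a commutator test, as in Birget's work on coNP-complete word problems [15].

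### D. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $(s)_+=\max\{0,s\}$. The unit vector along a coordinate $a$ is $e_a$. The map $\mathrm{sat}_c$ clips every component of a vector to $[-c,c]$. The Clarke derivative $\partial_{\mathrm C}$ is the convex hull of the limits of Jacobians at nearby points [16]. Derivatives of a flow are taken with respect to the initial state.

## II. Preliminaries

### A. The all-elements PSF

Consider a continuous PWA system $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a polyhedron $U$. A backup controller $\pi_{\rm b}$ gives the continuous closed loop
$$\dot x=f_{\rm b}(x)=D_ix+d_i,\qquad x\in\mathcal R_i .$$
The finitely many closed polyhedra $\mathcal R_i$ cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. Let $\phi(x,\tau)$ be the backup flow and $L=\max_i\|D_i\|$. Lipschitz functions $h_X,h_{\rm b}$ define $X=\{h_X\ge0\}$ and $S_{\rm b}=\{h_{\rm b}\ge0\}$. Let $\alpha,\alpha_{\rm b}$ be of class $\mathcal K_\infty$.

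**Assumption 1** (Hypotheses of [1, Theorem 1]). The set $X$ is compact, $S_{\rm b}\subseteq X$, and $\pi_{\rm b}(X)\subseteq U$. Moreover, $pf_{\rm b}(x)\ge-\alpha_{\rm b}(h_{\rm b}(x))$ for all $x\in S_{\rm b}$ and $p\in\partial_{\rm C}h_{\rm b}(x)$.

For a horizon $T>0$, the *predictive safe set* is
$$\Phi=\{x\mid \phi(x,\tau)\in X\ \ \forall\tau\in[0,T],\ \ \phi(x,T)\in S_{\rm b}\}.$$
Given $x\in\Phi$ and sets of matrices $\mathcal Q(\tau)$, consider the constraints
$$pQf(x,u)\ge-\alpha(h_X(\phi(x,\tau)))\quad\forall p\in\partial_{\rm C}h_X(\phi(x,\tau)),\ Q\in\mathcal Q(\tau),\ \tau\in[0,T],\tag{1a}$$
$$pQf(x,u)\ge-\alpha_{\rm b}(h_{\rm b}(\phi(x,T)))\quad\forall p\in\partial_{\rm C}h_{\rm b}(\phi(x,T)),\ Q\in\mathcal Q(T).\tag{1b}$$

Let $U_{\rm C}(x)$ be the set of $u\in U$ satisfying (1) with $\mathcal Q(\tau)=\partial_{\rm C}\phi(x,\tau)$. The all-elements PSF returns a point of $U_{\rm C}(x)$ nearest to a reference input $\pi_{\rm r}(x)$. Its explicit approximation [1, Sec. VI] restricts this search to the segment from $\pi_{\rm b}(x)$ to $\pi_{\rm r}(x)$.

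### B. Periods and branches

Fix $x_0$ and write $x(t)=\phi(x_0,t)$. We consider trajectories with finitely many times $0=\tau_0<\dots<\tau_{\bar k}=T$ such that $I_k=\{i\mid x(t)\in\mathcal R_i\}$ is constant on each *period* $(\tau_{k-1},\tau_k)$. A period is *critical* if $|I_k|\ge2$. Let $M$ be the number of critical periods and $\beta=\max_k|I_k|$.

A *branch* is a sequence $\sigma\in I_1\times\dots\times I_{\bar k}$. Its matrix $Q_\sigma(\tau)$ solves $\dot Q=D_{\sigma_k}Q$ on period $k$, with $Q(0)=I_n$. These at most $\beta^M$ matrices form the Aumann sensitivity as computed in [1, (16)]. Let $U_{\rm A}(x_0)$ be the set of inputs satisfying (1) for all of them.

**Lemma 1.** For $i\in I_k$, the tangent cone $\mathcal K_{k,i}$ of $\mathcal R_i$ at $x(t)$ is the same for all $t$ in period $k$. It contains $\pm f_{\rm b}(x(t))$ for all $t\in[\tau_{k-1},\tau_k]$.

*Proof.* See Appendix A. ∎

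A branch uses one mode for an entire period. The next definition says that first-order perturbations do so as well.

**Definition 1** (Non-crossing state). The state $x_0$ is *non-crossing* if its trajectory has finitely many periods and $e^{D_is}\mathcal K_{k,i}\subseteq\mathcal K_{k,i}$ for all $k$, $i\in I_k$, and $s\ge0$.

### C. Problem statement

**Problem 1** (Section III): Which branches can be discarded?

**Problem 2** (Section IV): Can all $\beta^M$ branches be necessary in a fixed dimension?

**Problem 3** (Section V): Can another formulation, or another continuous filter, be evaluated in polynomial time?

## III. Reducing the number of branches

**Definition 2** (Visible branch). A branch $\sigma$ is *visible* if some $v\in\mathbb R^n$, called a *witness*, satisfies $Q_\sigma(\tau_{k-1})v\in\operatorname{int}\mathcal K_{k,\sigma_k}$ for all $k$.

Let $U_{\rm V}(x_0)$ be the set of inputs satisfying (1) for the visible branches.

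**Proposition 1.** Let $x_0\in\Phi$ be non-crossing.

(i) For every $v$ there is a visible $\sigma$ such that, for all $\tau\in[0,T]$,
$$\phi(x_0+sv,\tau)=\phi(x_0,\tau)+sQ_\sigma(\tau)v+o(s)\quad\text{as }s\downarrow0 .$$

(ii) $U_{\rm A}(x_0)\subseteq U_{\rm C}(x_0)\subseteq U_{\rm V}(x_0)$.

(iii) If $u\in U_{\rm V}(x_0)$ and $v=f(x_0,u)$, then for all $\tau\in[0,T]$,
$$\liminf_{s\downarrow0}\frac{h_X(\phi(x_0+sv,\tau))-h_X(\phi(x_0,\tau))}{s}\ge-\alpha(h_X(\phi(x_0,\tau))).$$
The same holds for $h_{\rm b}$ and $\alpha_{\rm b}$ at $\tau=T$.

*Proof.* See Appendix B. ∎

Keeping only the visible branches therefore loses no admissible input, and it still bounds the rate of decrease of every barrier value.

**Theorem 1** (Low dimensions). Let $x_0$ be non-crossing. If $n\le3$, at most $\max\{1,\beta M\}$ branches are visible. If $n\le2$ and $f_{\rm b}(x_0)\ne0$, at most two are visible.

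*Proof.* At an equilibrium every $I_k$ is the same, and by Definition 1 a witness stays in one cone. Hence at most $\beta$ branches are visible.

Otherwise, all the vectors $v_k=f_{\rm b}(x(\tau_k))$ are nonzero. Let $F_k(\xi)=D_i\xi$ on $\mathcal K_{k,i}$. This is the directional derivative of $f_{\rm b}$ during period $k$, so it is Lipschitz. Its flow over that period is a positively homogeneous homeomorphism $P_k$. By Definition 1, $P_k=e^{D_i(\tau_k-\tau_{k-1})}$ on $\mathcal K_{k,i}$.

Each of these matrices maps $v_{k-1}$ to $v_k$, because $x(t)$ obeys every mode in $I_k$. Lemma 1 then gives
$$P_k(\xi+sv_{k-1})=P_k(\xi)+sv_k,\qquad s\in\mathbb R .$$
Thus $P_k$ induces a positively homogeneous homeomorphism from $\mathbb R^n/\mathbb Rv_{k-1}$ to $\mathbb R^n/\mathbb Rv_k$.

For $n=3$, these quotients are planes. The cones of a critical period become sectors separated by $|I_k|$ rays, and each ray pulls back to a single ray in the initial plane. We obtain at most $\beta M$ rays. Every witness projects into a component of their complement, and the branch is constant on each component. For $n=2$, the quotient is a line, which has only two open half-lines. For $n=1$, no period is critical. ∎

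## IV. Tightness of the exponential bound

### A. Staged systems

Both lower bounds use the following template. Write $x=(\theta,y)$, where the scalar $\theta$ acts as a clock. Choose times $1=t_0<\dots<t_N$ and set $T=t_N+1$.

For each $k$, choose a continuous map $F_k(y)\in\mathbb R^n$ that is linear on each cone of a polyhedral conic partition. We require that neither $F_k$ nor its cones depend on a coordinate in which $F_k$ has a nonzero component. Define
$$f_{\rm b}(x)=\min\{1,T+2-\theta\}\,e_\theta+\sum_{k=1}^N\mathrm{sat}_{\omega_k(\theta)}(F_k(y)),\qquad \omega_k(\theta)=\big(\min\{\theta-t_{k-1},\,t_k-\theta\}\big)_+ .\tag{2}$$
Take $f(x,u)=f_{\rm b}(x)+Bu$, $\pi_{\rm b}=0\in U$, and
$$h_X=\min\{1,\ T+4-\|x\|_\infty\},\qquad h_{\rm b}=\min\{h_0,\ \theta-t_N,\ T+3-\theta,\ 1-\|y\|_\infty\}.$$
Here $h_0$ is either $\theta-T$ or a coordinate of $y$.

**Lemma 2.** A staged system satisfies Assumption 1 for every $\alpha_{\rm b}$, and $\Phi$ is invariant under $f_{\rm b}$. For fixed $n$, the number of regions is linear in the total number of cones. The state $0\in\Phi$ is non-crossing. On its period $(t_{k-1},t_k)$, the modes are the linear pieces of $F_k$. At $x=0$, the constraints (1) reduce to
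$$\nabla h_0\,Q\,(e_\theta+Bu)\ge0\qquad\forall Q\in\mathcal Q(T).\tag{3}$$

*Proof.* Clearly $X$ is compact and $S_{\rm b}\subseteq X$. On $S_{\rm b}$ we have $\dot y=0$ and $h_{\rm b}\le1$. The gradient $e_\theta$ can be active only if $\theta\le T+1$, where $\dot\theta=1$. The gradient $-e_\theta$ can be active only if $\theta\ge T+2$, where $\dot\theta\le0$. Hence $pf_{\rm b}\ge0$ for all $p\in\partial_{\rm C}h_{\rm b}$. Since $\theta$ moves monotonically toward $T+2$, the set $S_{\rm b}$ is invariant, and therefore so is $\Phi$.

Consider the slab $t_{k-1}\le\theta\le t_k$. For each cone of $F_k$, the points where no component is clipped form one convex polyhedron. The remainder splits into a bounded number of polyhedra per cone. The trajectory from $0$ is $te_\theta$. Inside the open slab it lies in all the unclipped polyhedra and in no others. Each mode preserves its cone, because it moves only coordinates on which the cone does not depend.

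Finally, $h_X=1$ near this trajectory, so (1a) holds automatically. Near $Te_\theta$ we have $h_{\rm b}=h_0$, and $h_0(Te_\theta)=0$. This gives (3). ∎

**Remark 1.** The bound $\beta M$ is attained for $n=3$. Take $F_k=-\kappa^{(k)}(y)e_\theta$, where $\kappa^{(k)}$ is the support function of a regular $\beta$-gon, or of a segment if $\beta=2$. Rotate these shapes so that all $\beta M$ boundary rays are distinct. Since $y$ does not move, each of the $\beta M$ sectors witnesses a different branch.

### B. A four-dimensional system that needs every branch

**Theorem 2** (Exact tightness). For every even $\beta\ge2$ and every $M\ge1$, there is a control-affine PWA system with four states, two inputs, $O(\beta M)$ regions, $T=M+2$, and $L$ bounded in terms of $\beta$, such that:

(i) Assumption 1 holds. The state $0$ is non-crossing and has $M$ critical periods with $\beta$ modes each.

(ii) All $\beta^M$ branches are visible, and $U_{\rm A}(0)=U_{\rm C}(0)=U_{\rm V}(0)$. This set is a polygon to which each branch contributes its own edge.

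(iii) If $u\in U\setminus U_{\rm C}(0)$, every trajectory leaving $0$ with velocity $f(0,u)$ is outside $\Phi$ for all sufficiently small $t>0$.

*Proof.* **Step 1: Construction.** For $i=0,\dots,\beta-1$, define
$$\kappa_i(\rho,s)=2is+(1-i-i^2)\rho,\qquad \psi_i(\rho,s)=2\beta(-1)^i\big(2s-(2i+1)\rho\big).$$
Let $\kappa=\max_i\kappa_i$ and $\mathcal K_i=\{\kappa_i=\kappa\}$.

For $\rho>0$, only consecutive cones meet, and $\mathcal K_{i-1}$ meets $\mathcal K_i$ at $s=i\rho$. There $\psi_{i-1}=\psi_i$. At nonzero points with $\rho\le0$, only $\mathcal K_0$ and $\mathcal K_{\beta-1}$ occur. They meet at $s=\beta\rho/2$, where $\psi_0=\psi_{\beta-1}$ because $\beta$ is even. Hence setting $\psi=\psi_i$ on $\mathcal K_i$ defines a continuous function.

There is a constant $C\ge4\beta+1$, depending only on $\beta$, such that
$$|\psi-\psi_i|\le C(\kappa-\kappa_i)\quad\text{for all }i.\tag{4}$$
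Indeed, it suffices to check (4) on finitely many generators of each cone, and the left side vanishes wherever the right side does. Put $\gamma=1/(8\beta C)$.

Use (2) with $y=(\rho,a,b)$ and $M$ stages of unit length. For odd $k$, let
$$F_k=\psi(\rho,a)e_b-\gamma^k\kappa(\rho,a)e_\theta .$$
For even $k$, exchange $a$ and $b$. Take $h_0=\theta-T$, $Bu=u_1e_\rho+u_2e_a$, and $U=[-2\beta/\gamma,2\beta/\gamma]^2$. Lemma 2 gives (i).

For a perturbation $y=(\rho,a,b)$, define
$$s_0=b,\quad s_1=a,\quad s_{k+1}=s_{k-1}+\psi(\rho,s_k),\qquad g(y)=\sum_{k=1}^M\gamma^k\kappa(\rho,s_k).$$
Index the branches by $\sigma\in\{0,\dots,\beta-1\}^M$. Define $s_k^\sigma$ and the linear form $g_\sigma$ by the same formulas, using $\psi_{\sigma_k}$ and $\kappa_{\sigma_k}$ at step $k$. Then $e_\theta^\top Q_\sigma(T)(\vartheta,y)=\vartheta-g_\sigma(y)$. Thus (3) for branch $\sigma$ reads
$$g_\sigma(u_1,u_2,0)\le1.\tag{5}$$

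**Step 2: Every branch is visible.** Let $y=(1,a,0)$. Suppose that on an interval of values of $a$, both $s_{k-1}$ and $s_k$ are affine, $s_{k-1}$ takes values in $[0,\beta]$, and $s_k$ maps onto $[0,\beta]$. This holds for $k=1$ on $[0,\beta]$.

Fix $i$. On the subinterval where $s_k\in[i,i+1]$, the function $s_{k+1}$ is affine. Its value is at most $-\beta$ at one end and at least $2\beta$ at the other. Hence it maps a smaller interval, on which $i<s_k<i+1$, onto $[0,\beta]$.

By induction, every $\sigma$ has a nonempty open interval $J_\sigma\subset[0,\beta]$ on which $\sigma_k<s_k<\sigma_k+1$ for all $k\le M$. All branches are therefore visible, and Proposition 1(ii) shows that the three input sets coincide.

**Step 3: Every branch gives an edge.** For arbitrary $y$ and $\sigma$, put
$$\varepsilon_k=(\kappa-\kappa_{\sigma_k})(\rho,s_k)\ge0,\qquad \Delta_k=|s_k-s_k^\sigma| .$$
By (4), $\Delta_{k+1}\le\Delta_{k-1}+4\beta\Delta_k+C\varepsilon_k$, with $\Delta_0=\Delta_1=0$. Induction gives $\Delta_k\le\sum_{j<k}C^{k-j}\varepsilon_j$. Consequently,
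$$g(y)-g_\sigma(y)\ge\sum_k\gamma^k(\varepsilon_k-2\beta\Delta_k)\ge\Big(1-2\beta\sum_{l\ge1}(\gamma C)^l\Big)\sum_k\gamma^k\varepsilon_k\ge\frac12\sum_k\gamma^k\varepsilon_k .$$
For each $y$, some $\sigma$ has all $\varepsilon_k=0$, and then $g_\sigma(y)=g(y)$. Thus $g=\max_\sigma g_\sigma$. At $y=(1,a,0)$ with $a\in J_\sigma$, the maximizer $\sigma$ is unique.

Since $\kappa\ge\kappa_0=\rho$, we have $g(1,a,0)\ge\gamma$. The points $(1,a)/g(1,a,0)$ with $a\in J_\sigma$ therefore lie in the interior of $U$. They form a feasible segment on which (5) is active for $\sigma$ alone. This proves (ii).

For (iii), an input $u\in U\setminus U_{\rm C}(0)$ has $g(u_1,u_2,0)>1$. By Proposition 1(i) and its proof, the resulting trajectory $z(t)$ satisfies
$$h_{\rm b}(\phi(z(t),T))=t\,\big(1-g(u_1,u_2,0)\big)+o(t)<0$$
for small $t>0$. ∎

**Example 1.** For $\beta=M=2$, we may take $C=9$ and $\gamma=1/144$. The constraints (5) become
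$$\max\{145u_1,\ \ 135u_1+16u_2,\ \ -121u_1+272u_2,\ \ -143u_1+288u_2\}\le144^2 .$$
For $u_1>0$, the four terms attain the maximum in turn, with changes at $u_2/u_1=5/8$, $1$, and $11/8$.

Adding constant coordinates extends Theorem 2 to every $n\ge4$. For non-crossing states and even $\beta$, the largest number of visible branches is thus exactly $\beta M$ when $n=3$ and exactly $\beta^M$ when $n\ge4$.

## V. Computational hardness

A polygon with many edges may still have a fast membership test. In Theorem 2, evaluating $g$ is such a test. Problem 3 therefore needs a different construction.

An instance of *Simultaneous Incongruences* consists of integer pairs $(r_j,q_j)$, $j=1,\dots,m$, with $q_j\ge1$, written in binary. A *solution* is an integer $t$ with $t\not\equiv r_j\pmod{q_j}$ for all $j$. Deciding whether a solution exists is NP-complete [17, Problem AN2].

A *shear* adds to one coordinate a function of the other coordinates. We call a planar shear *simple* if this function is a rational multiple of $1$, of $\min\{l_1,l_2\}$, or of $(\min\{l_1,l_2\})_+$, where $l_1,l_2$ are rational affine functions.

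**Lemma 3.** From an instance, one can compute in polynomial time a composition $Y$ of simple shears and an integer $R>0$ with the following properties. Let
$$Z(a,b)=\Big(a+2R\big(\min\{2b-2m-1,\ 2m+3-2b\}\big)_+,\ b\Big),\qquad\Psi=Y^{-1}Z^{-1}YZ .$$

(a) If there is no solution, $\Psi$ is the identity on $\mathbb R^2$.

(b) If there is a solution, there are $z\in\mathbb R^2$ and $s_-<0<s_+$ such that the first coordinate of $\Psi$ is positive at $z$ and negative at both points $z+s_\pm(1,1)$.

*Proof.* See Appendix C. ∎

In what follows, a system is given by an explicit list of its regions and modes, with rational data in binary.

**Theorem 3** (Hardness in dimension four). From an instance of Simultaneous Incongruences, one can compute in polynomial time a control-affine PWA system and a continuous PWA reference with
$$n=4,\qquad U=[-1,1],\qquad L=1,\qquad\pi_{\rm b}=0,\qquad\pi_{\rm r}(0)=1 .$$
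The horizon $T$ is polynomial in the length of the instance. Assumption 1 holds, and $0\in\Phi$ is non-crossing with $\beta\le4$. For all $\alpha,\alpha_{\rm b}$:

(a) If there is no solution, then $\pi_{\rm r}$ renders $\Phi$ forward invariant and $U_{\rm C}(0)=[0,1]$. Moreover, $\pi_{\rm r}(x)\in U_{\rm C}(x)$ at every $x\in\Phi$ where $\pi_{\rm r}(x)\ne\pi_{\rm b}(x)$.

(b) If there is a solution, then $U_{\rm C}(0)=\{0\}$. Moreover, every continuous controller $\pi$ that renders $\Phi$ forward invariant has $\pi(0)=0$.

*Proof.* **Step 1: Making the map homogeneous.** In every shear of $Y$ and $Z$, multiply the constant terms by a new coordinate $\rho$. This gives positively homogeneous maps $\hat Y,\hat Z$ of $y=(\rho,a,b)$, both of which preserve $\rho$. Set $\hat\Psi=\hat Y^{-1}\hat Z^{-1}\hat Y\hat Z$.

For $\rho>0$ and $z\in\mathbb R^2$, we have $\hat\Psi(\rho,\rho z)=(\rho,\rho\Psi(z))$. The two arguments of the minimum in $\hat Z$ sum to $2\rho$. Hence $\hat Z$, and therefore $\hat\Psi$, is the identity for $\rho\le0$. In case (a), $\hat\Psi$ is the identity on all of $\mathbb R^3$.

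**Step 2: Bounding the slopes.** Consider a positively homogeneous shear $y\mapsto y+\psi(y)e_i$. Let $\Gamma$ be diagonal, with entry $4$ in position $i$ and $1/2$ in the other two positions. Conjugation by $\Gamma$ multiplies $\psi$ by $8$. The shear therefore equals
$$\Gamma^j\circ\big(y\mapsto y+8^{-j}\psi(y)e_i\big)\circ\Gamma^{-j}.$$
A polynomially bounded $j$ makes $8^{-j}\psi$ 1-Lipschitz. Since $\det\Gamma=1$, the matrix $\Gamma$ is a fixed product of linear shears with rational coefficients in $[-1,1]$. We can thus write $\hat\Psi$ as a composition of polynomially many shears, say $P$, each with a 1-Lipschitz function that is linear on at most four cones.

**Step 3: Realizing the map by a flow.** In (2), represent each shear by two stages. The first has length $2$ and field $\psi e_i$. The second has length $1$ and field $-\psi e_i$. The value of $\psi$ is constant during both stages, and
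$$\int_0^\ell\mathrm{sat}_{\min\{\theta,\ell-\theta\}}(s)\,d\theta=\ell s-s|s|\qquad\text{for }|s|\le\ell/2 .$$
The quadratic terms cancel, so the two stages perform the shear exactly whenever $|\psi|\le1/2$. We have $T=3P+2$ and $L=1$.

Take $h_0=a$, $B=e_a+e_b$, $r_0=2^{-P-3}$, and $\pi_{\rm r}(x)=(1-\|x\|_1/r_0)_+$. Lemma 2 gives the structural claims.

Each shear at most doubles $\|y\|$, and at most triples it during its stages. For $\|x\|<r_0$, the backup trajectory therefore keeps $\|y\|<1/4$, and
$$\phi(x,T)=(\theta+T,\hat\Psi(y)).\tag{6}$$
Near these trajectories $h_X=1$, and near their endpoints $h_{\rm b}=a$. Within this ball, $\Phi$ is thus the set where $e_a^\top\hat\Psi(y)\ge0$, and (1) reduces to
$$u\,e_a^\top QB\ge-\alpha_{\rm b}\big(e_a^\top\hat\Psi(y)\big)\qquad\forall Q\in\partial_{\rm C}\phi(x,T).\tag{7}$$

**Step 4: No solution.** By (6), $Q=I_4$ throughout the ball, so (7) reads $u\ge-\alpha_{\rm b}(a)$. This gives $U_{\rm C}(0)=[0,1]$. It also gives the claim on $\pi_{\rm r}(x)$, since $\pi_{\rm r}\ge0$ and $\pi_{\rm r}$ vanishes outside the ball.

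Inside the ball, $\Phi=\{a\ge0\}$ and $\dot a=\pi_{\rm r}\ge0$. Outside it, the closed-loop field equals $f_{\rm b}$, under which $\Phi$ is invariant. The Lipschitz closed-loop field therefore lies in the contingent cone of the closed set $\Phi$ at each of its points. Nagumo's theorem [18] gives invariance.

**Step 5: A solution exists.** Since $\hat\Psi$ is piecewise linear and positively homogeneous, $\partial_{\rm C}\phi(0,T)$ contains the Jacobian of every piece of (6). By Lemma 3(b), the function $s\mapsto e_a^\top\hat\Psi(1,z+s(1,1))$ has both positive and negative slopes. Hence $e_a^\top QB$ takes both signs, and (7) gives $U_{\rm C}(0)=\{0\}$.

Now let $\pi$ be continuous with $\pi(0)\ne0$. Near $0$, it has constant sign and $|\pi|\ge|\pi(0)|/2$. The closed loop there is
$$\dot\theta=1,\qquad\dot\rho=0,\qquad(\dot a,\dot b)=\pi(x)(1,1).$$
For small $\lambda>0$, start from $\theta=0$ and $y=\lambda(1,z)$, which is a state in $\Phi$. Within time $O(\lambda)$, and while still near $0$, every solution reaches one of the points $y=\lambda(1,z+s_\pm(1,1))$. That state is outside $\Phi$, so $\pi$ does not render $\Phi$ invariant. ∎

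Call a filter *transparent* if it returns $\pi_{\rm r}(x_0)$ at $x_0$ whenever two conditions both hold: $\pi_{\rm r}$ renders $\Phi$ invariant, and $\pi_{\rm r}(x)\in U_{\rm C}(x)$ for all $x\in\Phi$ near $x_0$.

**Corollary 1.** The following hold already for the four-state systems of Theorem 3.

(i) Deciding whether $u\in U_{\rm C}(x)$ is coNP-hard.

(ii) Unless P = NP, no polynomial-time algorithm evaluates the all-elements PSF, or its explicit approximation, with error below $1/2$.

(iii) The conclusion of (ii) holds for every transparent filter whose output is a continuous controller rendering $\Phi$ invariant.

(iv) Unless NP = coNP, no polynomial-time algorithm produces a rational mixed-integer linear system whose projection onto $u$ is $U_{\rm C}(x)$.

*Proof.* We have $1\in U_{\rm C}(0)$ exactly when the instance has no solution, which proves (i). At $x=0$, each filter in (ii) and (iii) returns $1$ in case (a) and $0$ in case (b). Feasibility of a rational mixed-integer linear system is in NP, so an algorithm as in (iv) would place the problem in (i) in NP. ∎

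The explicit formula of [1] removes the cost of the binary variables that encode the input partition. Our systems are control-affine, so the hardness does not come from these variables. It does not come from simulation either, since (6) can be evaluated exactly in polynomial time. By (iii), replacing the Clarke derivative with another generalized derivative cannot remove it if the filter stays continuous, safe, and transparent.

**Remark 2** (Scope). Theorems 2 and 3 are worst-case statements at states whose predictions run along region boundaries, and their horizons grow with the instance. Corollary 1(iii) does not cover discontinuous filters or filters that protect a set other than $\Phi$. We also do not impose the invertibility condition [1, Assumption 2]. That condition is used in [1] to identify the Clarke and Aumann sensitivities, and it is not a hypothesis of the feasibility or invariance theorems there. In Theorem 2, we showed directly that the two sensitivities give the same input set.

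## VI. Conclusions and future work

For non-crossing states, the exponential list of sensitivities in the all-elements PSF can be cut to linear size up to dimension three. From dimension four on, for even $\beta$, there are systems in which no constraint can be removed. In the same dimension, evaluating the PSF is coNP-hard, and the hardness extends to all transparent continuous filters that keep the predictive safe set invariant.

Two questions are not settled here. One is the exact worst-case count in dimension four for odd $\beta$. The other is whether a transparent continuous safe filter can be evaluated in polynomial time in dimension three.

## Appendix

### A. Proof of Lemma 1

Let $x,x'$ be two points of the trajectory in period $k$, and put $d=x'-x$. The tangent cones $\mathcal K_i(x)$, $i\in I_k$, cover $\mathbb R^n$, have disjoint nonempty interiors, and all contain $d$.

Take $v\in\operatorname{int}\mathcal K_i(x)$ and $s>0$. Some $\mathcal K_j(x)$ contains $v-sd$, and hence contains $v$. This forces $j=i$. Dividing by $s$ and letting $s\to\infty$ gives $-d\in\mathcal K_i(x)$.

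It follows that $\mathcal R_i\subseteq x+\mathcal K_i(x)=x'+\mathcal K_i(x)$, so $\mathcal K_i(x')\subseteq\mathcal K_i(x)$. Exchanging $x$ and $x'$ gives equality. Finally, the vectors $\pm f_{\rm b}(x(t))$ are limits of multiples of such differences $d$, and the cones are closed. ∎

### B. Proof of Proposition 1

Let $F_k(\xi)=D_i\xi$ on $\mathcal K_{k,i}$. Let $P_\tau$ be the homeomorphism obtained by following $\dot\xi=F_k(\xi)$ through successive periods up to time $\tau$. Put $\Theta(\xi)=\phi(x_0+\xi,\tau)-\phi(x_0,\tau)$.

Fix a small $\delta>0$ and remove from $[0,\tau]$ all times at distance less than $\delta$ from some $\tau_k$. On what remains of period $k$, the trajectory has positive distance from the regions outside $I_k$. If $x(t)+\xi\in\mathcal R_i$ with $i\in I_k$, then $\xi\in\mathcal K_{k,i}$ and
$$f_{\rm b}(x(t)+\xi)-f_{\rm b}(x(t))=F_k(\xi).$$
On a neighborhood of $0$ that depends on $\delta$, the map $\Theta$ is therefore a composition of two kinds of maps:

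- flows of $F_k$ over the shortened periods, which have the form $e^{D_is}$ on $\mathcal K_{k,i}$;
- maps that fix $0$ and differ from the identity by an $O(\delta)$-Lipschitz map.

The constants in $O(\cdot)$ do not depend on $\delta$.

(i) On this neighborhood, $\|\Theta(\xi)-P_\tau(\xi)\|=O(\delta)\|\xi\|$. As $\delta$ is arbitrary, $P_\tau$ is the directional derivative of $\phi(\cdot,\tau)$ at $x_0$.

The vectors $v$ for which some $P_{\tau_{k-1}}(v)$ lies on the boundary of a cone of period $k$ form a nowhere dense set. Every other $v$ witnesses a branch $\sigma$, and then $P_\tau(v)=Q_\sigma(\tau)v$ for all $\tau$. Since there are finitely many branches, continuity extends the claim to every $v$.

(ii) The increment of a continuous piecewise linear map along a segment is a convex combination of its pieces, applied to the difference of the endpoints. A product of such combinations is a convex combination of products. For small $\xi,\xi'$, we obtain
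$$\Theta(\xi')-\Theta(\xi)=\bar Q(\xi'-\xi)+O(\delta)\|\xi'-\xi\|\quad\text{for some }\bar Q\in\operatorname{conv}\{Q_\sigma(\tau)\}.\tag{8}$$
Taking derivatives and letting $\delta\to0$ gives $Qv\in\operatorname{conv}\{Q_\sigma(\tau)v\}$ for all $Q\in\partial_{\rm C}\phi(x_0,\tau)$ and all $v$. Since (1) is linear in $Qf(x_0,u)$, we get $U_{\rm A}\subseteq U_{\rm C}$.

Next, let $v$ witness $\sigma$. For small $\delta$, small perturbations in a narrow open cone around $v$ enter every shortened period inside $\mathcal K_{k,\sigma_k}$. For these perturbations, (8) holds with $\bar Q=Q_\sigma(\tau)$. By Rademacher's theorem, this cone contains points of differentiability arbitrarily near $0$. Their Jacobians are within $O(\delta)$ of $Q_\sigma(\tau)$. Hence $Q_\sigma(\tau)\in\partial_{\rm C}\phi(x_0,\tau)$, and $U_{\rm C}\subseteq U_{\rm V}$.

(iii) The lower directional derivative of a Lipschitz function $h$ in a direction $w$ is at least $\min_{p\in\partial_{\rm C}h}pw$ [16, Sec. 2.1]. Apply this with $w=Q_\sigma(\tau)v$ from (i), and use (1). ∎

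### C. Proof of Lemma 3

Normalize the residues so that $-q_j<r_j\le0$. Let $K$ be the least integer with $2^{K-1}\ge\prod_jq_j$, and put
$$J=2m+1,\qquad R=2^KJ\max_jq_j,\qquad\epsilon=\frac1{1000\,KRJ^2},\qquad\eta=4KR\epsilon=\frac{0.004}{J^2}.$$

**Step 1: A function that detects solutions.** Let $\chi(s)=(\min\{8s-1,3-8s\})_+$. It is supported on $[1/8,3/8]$ and has its peak $\chi(1/4)=1$. For an integer $q\ge1$, define
$$w_q(a)=\sum_{i=0}^{2^{K-1}-1}\big[\chi(a-iq)-\chi((i+1)q-a)\big].$$
The bumps have disjoint supports, so $w_q$ is 8-Lipschitz and $|w_q|\le1$. Set
$$w(a)=(m+1)w_1(a)-\sum_{j=1}^mw_{q_j}(a-r_j).$$

Let $t$ be an integer with $0\le t<2^{K-1}$, and let $\nu(t)$ count the indices $j$ with $t\equiv r_j\pmod{q_j}$. Since $0\le t-r_j<2^{K-1}q_j$, we have
$$w(a)=(m+1-\nu(t))\,\chi(a-t)\qquad\text{for }a\in[t,t+\tfrac12].$$
Outside these intervals $w_1\le0$, so $w\le m$. We conclude:

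- If there is no solution, then $w\le m$ on $\mathbb R$.
- If there is a solution, there is one with $0\le t<2^{K-1}$. For it, $w(t+\frac14)=m+1$ and $w(t+\frac34)\le m$.

**Step 2: Adding $\pm w_q$ with few shears.** Fix $q\in\{1,q_1,\dots,q_m\}$ and put $\ell=2^{K-1}q\le R$. For $k=0,\dots,K-1$, define
$$\varphi_k(s)=\min\{s,\ 2^{-k}\ell-s\},\qquad H_k(a,b)=(\varphi_k(a)-\epsilon b,\ a).$$
Let
$$G=H_{K-1}\cdots H_0,\qquad V(a,b)=(a,\ b\pm\epsilon^K\chi(a)),\qquad W=G^{-1}VG .$$

Each $H_k$ is a simple shear followed by $\Lambda(a,b)=(-\epsilon b,a)$. Conjugation by $\Lambda$ takes simple shears to simple shears. The powers of $\Lambda$ therefore cancel in $W$, which is a composition of $2K+1$ simple shears with coefficients of polynomial bit length.

We claim that for all $a\in\mathbb R$ and $|b|\le R$, the point $(a',b')=W(a,b)$ satisfies
$$|a'-a|\le2\epsilon,\qquad|b'-b\mp w_q(a)|\le9\eta .\tag{9}$$

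Set $a_{-1}=b$, $a_0=a$, and $a_{k+1}=\varphi_k(a_k)-\epsilon a_{k-1}$, so that $G(a,b)=(a_K,a_{K-1})$. Let $\bar a_k$ be the same sequence with $\epsilon=0$. Each $\varphi_k$ preserves the distance to $q\mathbb Z$, fixes negative numbers, and folds $[0,2^{-k}\ell]$ in half. Hence
$$\bar a_K=\begin{cases}\operatorname{dist}(a,q\mathbb Z),&a\in[0,\ell],\\-\operatorname{dist}(a,[0,\ell]),&\text{otherwise.}\end{cases}$$
In particular, $|w_q(a)|=\chi(\bar a_K)$. Where this is nonzero, the sign of $w_q(a)$ is the slope of $\bar a_K$ as a function of $a$.

Each $\varphi_k$ is 1-Lipschitz and vanishes at $0$. Since $(1+\epsilon)^K\le2$, induction gives
$$|a_k|\le2\max\{|a|,|b|\},\qquad|a_k-\bar a_k|\le2K\epsilon\max\{|a|,|b|\}.$$
If $|a|>2R$, then $\bar a_K<-|a|/2$, and so $a_K<0$. Thus $W$ fixes $(a,b)$ and $w_q(a)=0$, which gives (9).

Suppose now that $|a|\le2R$, so that $|a_k-\bar a_k|\le\eta$. If $\chi(a_K)=\chi(\bar a_K)=0$, then (9) is again immediate. Otherwise $\bar a_K\in[1/16,7/16]$. Every $\bar a_k$ is then at distance at least $1/16$ from $\frac q2\mathbb Z$, which contains the breakpoints of all the $\varphi_k$.

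Let $a'_k$ be the sequence generated by $(a',b')$, and write $a_k'-a_k=\epsilon^{k+1}\delta_k$. Since $GW=VG$,
$$\delta_K=0,\qquad\delta_{K-1}=\pm\chi(a_K),\qquad\delta_{k-1}=c_k\delta_k-\epsilon\delta_{k+1}\quad(0\le k<K).$$
Here $c_k\in[-1,1]$ is a secant slope of $\varphi_k$ between $a_k$ and $a_k'$. Backward induction gives
$$|\delta_k|\le(1+\epsilon)^K\le2,\qquad\Big|\delta_{-1}\mp\chi(a_K)\prod_kc_k\Big|\le2K\epsilon\le\eta .$$
In particular, $|a_k'-a_k|\le2\epsilon$ for $k\ge0$, which proves the first part of (9).

Because $\eta+2\epsilon<1/16$, no breakpoint separates $a_k$, $a_k'$, and $\bar a_k$. We may therefore take $c_k=\varphi_k'(\bar a_k)$, and then $\chi(\bar a_K)\prod_kc_k=w_q(a)$. Finally, $b'-b=\delta_{-1}$ and $|\chi(a_K)-\chi(\bar a_K)|\le8\eta$. This proves (9).

**Step 3: Adding $w$.** Compose $m+1$ copies of $W$ with $q=1$ and the plus sign. Then, for each $j$, apply the copy with $q=q_j$ and the minus sign, conjugated by the translation $a\mapsto a-r_j$. Call the resulting composition of $J$ maps $E$.

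Starting from $|b|\le1$, the second coordinate stays within $J+2\le R$ in absolute value, so (9) applies to each factor. The first coordinate drifts by at most $2J\epsilon$. Hence
$$\|E(a,b)-(a,\ b+w(a))\|_\infty\le J(9\eta+16J\epsilon)<\tfrac1{16}\qquad\text{for }a\in\mathbb R,\ |b|\le1 .\tag{10}$$

**Step 4: The commutator.** Define
$$Y_0(a,b)=\big(a+\tfrac12(1-4|b|)_+,\ b\big),\qquad Y=EY_0E^{-1}.$$
Then $Y$ is a composition of $O(JK)$ simple shears, computable in polynomial time. The points moved by $Y$ form the set $E(\{|b|<1/4\})$. The points moved by $Z$ form the strip $|b-m-1|<1/2$. Since $|w|\le J$, both sets lie in $\{|b|<J+1\}$. Thus $\Psi$ fixes every point with $|b|\ge J+1$.

If there is no solution, (10) shows that every point moved by $Y$ has $b<m+5/16$. Bijections that move disjoint sets commute, so $\Psi$ is the identity. This proves (a).

If $t$ is a solution as in Step 1, let $p=E(t+\frac14,0)$. By (10), its coordinates satisfy $0<p_a<R$ and $|p_b-m-1|<1/16$. The point $Y(p)=E(t+\frac34,0)$ has second coordinate below $m+1/16$, so $Z$ fixes it. For $z=Z^{-1}(p)$, it follows that
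$$\Psi(z)=Y^{-1}Z^{-1}Y(p)=p,$$
whose first coordinate is positive.

On the other hand, $z_b=p_b$ and
$$z_a<R-\tfrac74R<-(J+1),$$
because $R\ge2J$ and $J\ge3$. Take $s_+=J+1$ and $s_-=-2J-2$. Both points $z+s_\pm(1,1)$ have a negative first coordinate and satisfy $|b|\ge J+1$, so $\Psi$ fixes them. This proves (b). ∎

## References

[1] K. He, A. Alan, S. Shi, T. van den Boom, and B. De Schutter, "Predictive control barrier functions for piecewise affine systems with non-smooth constraints," arXiv:2510.21321, 2025.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

[3] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," arXiv:2104.11332, 2021.

[4] J.-S. Pang and D. E. Stewart, "Solution dependence on initial conditions in differential variational inequalities," *Math. Program.*, vol. 116, 2009.

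[5] K. A. Khan and P. I. Barton, "Generalized derivatives for solutions of parametric ordinary differential equations with non-differentiable right-hand sides," *J. Optim. Theory Appl.*, vol. 163, 2014.

[6] A. Griewank, "On stable piecewise linearization and generalized algorithmic differentiation," *Optim. Methods Softw.*, vol. 28, 2013.

[7] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, "On the number of linear regions of deep neural networks," arXiv:1402.1869, 2014.

[8] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[9] R. Lozi, "Un attracteur étrange (?) du type attracteur de Hénon," *J. Phys. Colloques*, vol. 39, 1978.

[10] L. Tian and A. M.-C. So, "Testing approximate stationarity concepts for piecewise affine functions," in *Proc. SODA*, 2025.

[11] Y. Ye, "Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses," arXiv:2605.10219, 2026.

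[12] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[13] H. Bazille, O. Bournez, W. Gomaa, and A. Pouly, "On the complexity of bounded time and precision reachability for piecewise affine systems," arXiv:1601.05353, 2016.

[14] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, 1973.

[15] J.-C. Birget, "Circuits, the groups of Richard Thompson, and coNP-completeness," *Int. J. Algebra Comput.*, vol. 16, 2006.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[18] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.
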